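# Input Dimension Limits the Smooth Calibration of $L_2$-Regularized ERM for Every Universal Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujisawa and Futami bound the smooth calibration error of $L_2$-regularized empirical risk minimization by $\sqrt\lambda$, where $\lambda$ is the regularization coefficient. We determine how far such a guarantee can be improved by the choice of kernel, for solutions of bounded norm. On $[0,1]^d$ with $d\ge2$, some universal kernel guarantees error $O(\lambda^{2/d}\log^\gamma(1/\lambda))$ if and only if $\gamma>1/d$. On a compact metric space $\mathcal X$ with at least two points, the rate $\lambda^\theta$ is attainable if and only if $\theta\le1$ and $\theta\dim\mathcal X<2$. Thus $\sqrt\lambda$ can be improved in dimensions one to three, and fails for every universal kernel from dimension four on. We also find the exact orders for the Laplace kernel, $\lambda^{2/(d+1)}$, and the Gaussian kernel, $\log\log(1/\lambda)/\log(1/\lambda)$. These rates hold for both kernel ridge and kernel logistic regression.

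## 1 Introduction

A probabilistic classifier is calibrated when its predictions agree with the frequencies of the outcomes that follow them. Since most classifiers are trained by regularized empirical risk minimization (ERM), it matters how much calibration this procedure provides without further correction.

Błasiok et al. [4] related the smooth calibration error (CE) to the loss saved by Lipschitz post-processing. Building on this, Fujisawa and Futami [6] bounded the smooth CE of an exact $L_2$-regularized minimizer by $\sqrt\lambda$. They assume that predictors have norm at most one and that the class is closed under post-processing. They show that the Laplace kernel has the closure property on the line and loses it in higher dimension. For arbitrary universal kernels, they state a bound that tends to $\sqrt\lambda$ as the sample grows. Two questions remain: (1) what is the correct dependence on $\lambda$, and (2) can a better kernel remove the difference between low and high dimension?

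We answer both questions. Our lower bound applies to every universal kernel. In dimension $d\ge2$, kernel ridge regression (KRR) can return a predictor of norm at most one whose smooth CE is of larger order than $\lambda^{2/d}$ (Theorem 1). This is visible with polynomially many samples, and it shows that the universal-kernel bound of [6] does not hold as stated (Corollary 1).

We then construct kernels that match the lower bound. On the cube, the attainable rates are described by the convergence of a series, which identifies the critical power of the logarithm (Theorem 2). On a general compact space, the best exponent is determined by the topological dimension (Theorem 3). Finally, we compute the rates of the two kernels studied in [6] (Theorem 4) and transfer the theorems to kernel logistic regression (Corollary 2).

The dependence on dimension observed in [6] therefore cannot be removed by designing another universal kernel.

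## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. Constants may depend on the input space and the kernel, but never on $\lambda$ or the distribution. Asymptotic statements refer to $\lambda\to0$.

### 2.1 Binary Classification with Kernels

Let $\mathcal X$ be a compact metric space with at least two points, and let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. We write $\dim\mathcal X$ for the covering dimension. It equals $d$ for $[0,1]^d$ and for compact $d$-manifolds.

Kernels are continuous and normalized so that $k(x,x)\le1$. We write $\mathcal H$ for the reproducing kernel Hilbert space (RKHS), and $k_x=k(x,\cdot)$. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$.

The *KRR solution* for $(\mathcal D,\lambda)$ is $f=b+u$, where $(b,u)\in\mathbb R\times\mathcal H$ minimizes
$$\mathbb E(Y-b-u(X))^2+\lambda\|u\|_{\mathcal H}^2 .$$
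By strict convexity, it is characterized by
$$\mathbb E[Y-f(X)]=0,\qquad \mathbb E[(Y-f(X))v(X)]=\lambda\langle u,v\rangle_{\mathcal H}\quad\text{for all }v\in\mathcal H. \tag{1}$$
Regularized ERM is the case in which $\mathcal D$ is the empirical distribution of a sample $S$.

### 2.2 Calibration Metrics

**Definition 1 (smooth CE [9, 3]).** Let $\mathrm{Lip}_1$ be the set of $1$-Lipschitz functions $h:\mathbb R\to[-1,1]$. Then
$$\mathrm{smCE}(f,\mathcal D)=\sup_{h\in\mathrm{Lip}_1}\mathbb E[h(f(X))(Y-f(X))].$$

For $[0,1]$-valued $f$ this is the usual definition. We define $h$ on all of $\mathbb R$ because KRR may predict outside $[0,1]$. All our lower bounds use predictors with values in $[0,1]$.

Theorem 3 of [6] gives $\mathrm{smCE}(f,S)\le\sqrt\lambda$ for an exact minimizer, under a unit norm bound and a closure assumption. We keep the norm bound on the solution and ask what a given kernel guarantees.

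**Definition 2 (calibration modulus).**
$$\omega_k(\lambda)=\sup\{\mathrm{smCE}(f,\mathcal D):\ f=b+u\text{ is the KRR solution for }(\mathcal D,\lambda),\ \|u\|_{\mathcal H}\le1\}.$$

The supremum is over all distributions, so an upper bound on $\omega_k$ also bounds the training smooth CE.

Some restriction on the norm is necessary. Put mass $1/2$ on each of $(x,1)$ and $(x',0)$, and take $\lambda=\|k_x-k_{x'}\|_{\mathcal H}^2/4$. KRR then predicts $3/4$ and $1/4$, so its smooth CE is at least $1/16$, although $\lambda\to0$ as $x'\to x$.

## 3 Limits of Regularized ERM for Calibration

Section 3.1 gives the lower bound, Section 3.2 the matching upper bounds, and Section 3.3 the logistic case. Table 1 summarizes the results, and Appendix A contains the complete proofs.

**Table 1.** Order of $\omega_k(\lambda)$ on $[0,1]^d$, with $L=\log(1/\lambda)$. The notation $L^{a+}$ means that every exponent larger than $a$ is attainable and $a$ is not.

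| Dimension | Best universal kernels | Laplace | Gaussian | Is $O(\sqrt\lambda)$ attainable? |
|---|---|---|---|---|
| $1$ | $\lambda$ | $\lambda$ | $(\log L)/L$ | yes |
| $2$ | $\lambda L^{1/2+}$ | $\lambda^{2/3}$ | $(\log L)/L$ | yes |
| $3$ | $\lambda^{2/3}L^{1/3+}$ | $\lambda^{1/2}$ | $(\log L)/L$ | yes |
| $d\ge4$ | $\lambda^{2/d}L^{1/d+}$ | $\lambda^{2/(d+1)}$ | $(\log L)/L$ | no |

### 3.1 A Lower Bound for Every Universal Kernel

**Theorem 1.** *Let $k$ be universal. Then $\omega_k(\lambda)\gtrsim\lambda$ on $(0,1]$. If $\dim\mathcal X\ge d\ge2$, then*
$$\lim_{\lambda\to0}\frac{\omega_k(\lambda)}{\lambda^{2/d}}=\infty
\qquad\text{and}\qquad
\sum_{j\ge1}\frac{4^{-j}}{\omega_k(2^{-j})^d}<\infty .$$

*Proof outline.* Universality provides $g\in\mathcal H^d$ whose range contains a cube. For a suitable measure, the $N^d$ functions $\sin(2\pi\xi\cdot g)$, $\xi\in\{1,\dots,N\}^d$, are orthogonal. The kernel operator has finite trace, so one of them is mostly invisible to KRR for some $N=o(\lambda^{-2/d})$. We choose labels for which KRR fits a multiple of $\xi\cdot g$ and leaves the invisible part in the residual. The residual then correlates with a sinusoid of the prediction, which gives smooth CE of order at least $1/N$. ∎

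On $[0,1]^d$, the same proof covers every bounded measurable kernel with separable RKHS for which $\mathcal H+\mathbb R$ contains the linear functions. Continuity and universality are then unnecessary.

**Finite samples:** The obstruction affects both the training error and the population error.

**Corollary 1.** *Let $k$ be universal, $\dim\mathcal X\ge d\ge2$, and $M>0$. For every sufficiently small $\lambda$ there is a distribution $\mathcal D$ with the following property. For every $n\ge\lambda^{-5}$, with probability at least $1-6\sqrt\lambda$ over $S\sim\mathcal D^n$, the ERM solution $f_n=b_n+u_n$ takes values in $[0,1]$, has $\|u_n\|_{\mathcal H}\le1$, and satisfies*
$$\min\{\mathrm{smCE}(f_n,S),\ \mathrm{smCE}(f_n,\mathcal D)\}\ge M\lambda^{2/d}.$$

The bound in Theorem 7 of [6] tends to $\sqrt\lambda$ as $n\to\infty$. By Corollary 1, it fails for every universal kernel in dimension at least four, even with a larger constant and an added norm restriction. Its proof uses the equality between the infimum of the risk over the RKHS and over all measurable functions. That equality concerns the unpenalized risk, whereas the proof applies it to the penalized minimizer.

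### 3.2 Attainable Rates under KRR

**When $\mathcal X$ is a cube:** Call $w:[0,\infty)\to[1,\infty)$ *admissible* if it is nondecreasing and $w(2t)\le Cw(t)$ for all $t$. For rates described by such weights, the series in Theorem 1 is the only obstruction.

**Theorem 2.** *Let $d\ge2$ and let $w$ be admissible. There is a universal kernel on $[0,1]^d$ with*
$$\omega_k(\lambda)\lesssim\big(\lambda\,w(\log_2(1/\lambda))\big)^{2/d}$$
*if and only if $\sum_{j\ge0}w(j)^{-2}<\infty$.*

Taking $w(t)=(1+t)^{\gamma d/2}$ shows that $\lambda^{2/d}\log^\gamma(1/\lambda)$ is attainable exactly when $\gamma>1/d$.

**When $\mathcal X$ is a general compact space:** The best exponent depends only on the topology.

**Theorem 3.** *Let $\theta>0$. There is a universal kernel on $\mathcal X$ with $\omega_k(\lambda)\lesssim\lambda^\theta$ if and only if $\theta\le1$ and $\theta\dim\mathcal X<2$.*

In particular, the rate $\lambda$ is attainable exactly when $\dim\mathcal X\le1$, and $\sqrt\lambda$ exactly when $\dim\mathcal X\le3$. On an infinite-dimensional space, no power of $\lambda$ is attainable.

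**Laplace and Gaussian kernels:** The same two arguments give exact orders for the standard kernels.

**Theorem 4.** *Let $\mathcal X=[0,1]^d$ with $d\ge1$.*

1. *For $k(x,x')=e^{-\|x-x'\|}$, we have $\omega_k(\lambda)\asymp\lambda^{2/(d+1)}$.*
2. *For $k(x,x')=e^{-\|x-x'\|^2/2}$, we have $\omega_k(\lambda)\asymp\log\log(1/\lambda)/\log(1/\lambda)$.*

The Laplace kernel thus achieves $O(\sqrt\lambda)$ in every dimension in which any universal kernel does. This includes dimensions two and three, where the closure assumption of [6] fails.

### 3.3 Kernel Logistic Regression

Kernel logistic regression (KLR) fits a logit $z=b+u$ by minimizing
$$\mathbb E\big[\log(1+e^{z(X)})-Yz(X)\big]+\lambda\|u\|_{\mathcal H}^2 .$$
It predicts $\sigma(z)$, where $\sigma$ is the sigmoid. The *dual smooth CE* [4] is the supremum of $\mathbb E[h(z(X))(Y-\sigma(z(X)))]$ over $1/4$-Lipschitz $h:\mathbb R\to[-1,1]$. It is at least $\mathrm{smCE}(\sigma(z),\mathcal D)$.

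**Corollary 2.** *Theorems 1–4 remain true when $\omega_k$ is defined using KLR minimizers with $\|u\|_{\mathcal H}\le1$, with either the smooth CE or the dual smooth CE.*

## 4 Related Work

**Calibration from loss minimization:** The closest work is [6], which builds on the structural risk minimization result of [4]. Futami and Nitanda [7] prove uniform convergence bounds for the smooth CE and relate it to functional gradients. These works give sufficient conditions for calibration. We know of no earlier lower bound for regularized ERM that holds for all universal kernels.

**Size limits of an RKHS:** Every compact metric space carries a universal kernel [14], so the restriction in Theorem 3 comes from calibration. Schölpple and Steinwart [13] show that a smoothness class fits in an RKHS with bounded kernel only if its smoothness is large enough relative to the dimension. Our hypothesis requires no smoothness class to lie in the RKHS. The step in Lemma 3 that selects one of many orthogonal sinusoids is Barron's argument against fixed linear approximation spaces [2]. What we add is a distribution under which that sinusoid becomes a function of the fitted predictor.

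**Approximation and dimension theory:** Dyadic polynomial expansions are standard in the theory of Besov spaces [5]. We use them to build kernels and to estimate the cost of post-processing without losing a logarithm. We also rely on results about dimension [8, 10, 1] and on a Sobolev composition inequality [11], each stated where it is used.

## 5 Conclusion and Limitation

For solutions of bounded norm, the best calibration exponent of $L_2$-regularized ERM with a universal kernel in dimension $d\ge1$ is $\min\{1,2/d\}$. For $d\ge2$ it is not attained, and on the cube we have determined the necessary logarithmic correction.

These are worst-case results, and the hard distribution depends on $\lambda$. They do not rule out better rates when the true conditional probability has bounded RKHS norm. The kernel is fixed as $\lambda\to0$, so shrinking bandwidths are not covered. We have not studied the cost of evaluating the kernels of Theorems 2 and 3.

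## A Proofs

### A.1 Proof of Theorem 1

We first show how to prescribe the residual of a KRR solution.

**Lemma 1.** *Let $\nu\ne0$ be a signed Borel measure with $\nu(\mathcal X)=0$ and $|\nu|(\mathcal X)\le1/4$. Suppose that $u=\lambda^{-1}\int k_x\,d\nu(x)$ has $\|u\|_{\mathcal H}\le1/4$. Then there is a distribution $\mathcal D$ whose KRR solution is $f=1/2+u$ and for which*
$$\mathbb E[(Y-f(X))v(X)]=\int v\,d\nu\quad\text{for all bounded Borel }v. \tag{2}$$

*Proof.* Let $X$ have law $P=|\nu|/|\nu|(\mathcal X)$. Then $|d\nu/dP|\le1/4$. Since $f$ takes values in $[1/4,3/4]$, we may set $\Pr(Y=1\mid X)=f+d\nu/dP$. This gives (2), and (2) implies (1). ∎

**The linear bound.** Choose $x\ne x'$, so that $k_x\ne k_{x'}$ by universality. For $\lambda\le1$, apply Lemma 1 to $\nu=\lambda(\delta_x-\delta_{x'})/8$. Choose $h\in\mathrm{Lip}_1$ equal to $t-1/2$ on $[0,1]$. Then
$$\omega_k(\lambda)\ge\int u\,d\nu=\frac{\lambda}{64}\|k_x-k_{x'}\|_{\mathcal H}^2 .$$

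**Lemma 2.** *If $k$ is universal and $\dim\mathcal X\ge d$, there are $g\in\mathcal H^d$ and a probability measure $\mu$ on $\mathcal X$ under which $g$ is uniform on $[0,1]^d$.*

*Proof.* We use the stable value theorem [8, Chapter VI]. It says that if $\dim\mathcal X\ge d$, there are a continuous $F:\mathcal X\to\mathbb R^d$ and $\varepsilon>0$ such that every continuous map at uniform distance less than $\varepsilon$ from $F$ has a zero.

Choose $g\in\mathcal H^d$ within $\varepsilon/2$ of $F$. Then $g-y$ has a zero whenever $\|y\|<\varepsilon/2$. After multiplying $g$ by a constant, its range contains $[0,1]^d$. A continuous surjection between compact metric spaces has a Borel right inverse. Let $\mu$ be the image of the uniform measure on $[0,1]^d$ under such an inverse of $g$. ∎

For a probability measure $\mu$, let $L_0^2(\mu)$ be the space of mean-zero functions in $L^2(\mu)$. Define
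$$J:\mathcal H\to L_0^2(\mu),\qquad Jv=v-\int v\,d\mu,\qquad T=JJ^* .$$
Then $J^*r=\int r(x)k_x\,d\mu(x)$, and $J^*J$ is the covariance operator of $k_X$ for $X\sim\mu$. Hence the eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ of $T$ satisfy $\sum_i\kappa_i\le1$. Write $\mathcal N(t)=\#\{i:\kappa_i>t\}$.

**Lemma 3.** *Let $d\ge1$, and let $g\in\mathcal H^d$ be uniform under $\mu$ on a translate of $[0,1]^d$. Put*
$$N=N(\lambda)=\big\lceil(1+2\mathcal N(\lambda^2))^{1/d}\big\rceil .$$
*There is $c>0$, independent of $\lambda$, such that $\lambda N\le c$ implies $\omega_k(\lambda)\ge c/N$. The bound is witnessed by a distribution from Lemma 1.*

*Proof.* Unmarked norms and inner products are those of $L^2(\mu)$.

*Step 1: choose the residual direction.* The functions
$$e_\xi=\sqrt2\sin(2\pi\xi\cdot g),\qquad \xi\in\{1,\dots,N\}^d,$$
are orthonormal in $L_0^2(\mu)$. Let $\Pi$ project onto the eigenvectors of $T$ with eigenvalue larger than $\lambda^2$. Then $\sum_\xi\|\Pi e_\xi\|^2\le\mathcal N(\lambda^2)\le N^d/2$. So for some $\xi$, the function $r=e_\xi-\Pi e_\xi$ satisfies
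$$\langle e_\xi,r\rangle\ge\tfrac12,\qquad\|r\|\le1,\qquad\|J^*r\|_{\mathcal H}\le\lambda,\qquad\|Tr\|\le\lambda^2. \tag{3}$$

*Step 2: choose the fitted direction.* Let $a=(16\sum_i\|g_i\|_{\mathcal H})^{-1}$. Since $\|g_i\|_{\mathcal H}\ge\sup|g_i|\ge1/2$, we have $a\le1/8$. Put
$$u_0=\frac aN\,\xi\cdot g,\qquad p=(T+\lambda^2)^{-1}Ju_0 .$$
Then $\|u_0\|_{\mathcal H}\le1/16$. Apply the inequalities $t^2/(t^2+\lambda^2)\le1$ and $t/(t^2+\lambda^2)\le1/(2\lambda)$ to the singular values of $J$. Together with the definition of $p$, this gives
$$\|J^*p\|_{\mathcal H}\le\tfrac1{16},\qquad\|\lambda p\|\le\tfrac1{32},\qquad Tp=Ju_0-\lambda^2p. \tag{4}$$

*Step 3: combine them.* Set $\rho=\lambda p+r/8$, $d\nu=\rho\,d\mu$, and $u=J^*\rho/\lambda$. By (3) and (4),
$$\|\rho\|\le\tfrac14,\qquad\|u\|_{\mathcal H}\le\tfrac14,\qquad\langle e_\xi,\rho\rangle\ge\tfrac1{32}.$$
Since $\rho$ has mean zero, Lemma 1 makes $f=1/2+u$ a KRR solution. Moreover,
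$$J(u-u_0)=-\lambda^2p+\frac{Tr}{8\lambda}$$
has norm at most $\lambda/4$. Thus $\|f-t_0-u_0\|\le\lambda/4$ for some constant $t_0$.

*Step 4: test calibration.* Let
$$h(t)=\frac{a}{2\pi N}\sin\frac{2\pi N(t-t_0)}{a}.$$
Then $h\in\mathrm{Lip}_1$ and $h(t_0+u_0)=a\,e_\xi/(2\sqrt2\pi N)$. By (2) and Cauchy–Schwarz,
$$\mathbb E[h(f)(Y-f)]=\langle h\circ f,\rho\rangle\ge\frac{a}{64\sqrt2\,\pi N}-\frac\lambda{16}\ge\frac a{300N}-\frac\lambda{16}.$$
The lemma follows with $c=a/600$. ∎

**Completing the proof.** Take $g$ and $\mu$ from Lemma 2. By dominated convergence,
$$t\,\mathcal N(t)\le\sum_i\min\{\kappa_i,t\}\to0\qquad(t\to0).$$
Hence $N(\lambda)=o(\lambda^{-2/d})$, and $\lambda N(\lambda)\to0$ because $d\ge2$. For small $\lambda$, Lemma 3 gives
$$\omega_k(\lambda)^{-d}\lesssim1+\mathcal N(\lambda^2)=o(\lambda^{-2}).$$
This proves the limit. The initial terms of the series are finite by the linear bound, and its tail converges because
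$$\sum_{j\ge1}4^{-j}\mathcal N(4^{-j})=\sum_i\ \sum_{j\ge1:\,4^{-j}<\kappa_i}4^{-j}\le\frac43\sum_i\kappa_i<\infty.\qquad∎$$

### A.2 Proof of Corollary 1

For small $\lambda\le1/4$, Appendix A.1 gives $\mathcal D$, its KRR solution $f=1/2+u$, and $h\in\mathrm{Lip}_1$ with
$$\|u\|_{\mathcal H}\le1/4,\qquad \mathbb E[h(f)(Y-f)]\ge(M+3)\lambda^{2/d}.$$
Put $\varepsilon_i=Y_i-f(X_i)$. Let $\bar\varepsilon$ and $\bar k$ be the sample means of $\varepsilon_i$ and $k_{X_i}$, and let $\widehat C$ be the empirical covariance operator of the $k_{X_i}$. The empirical version of (1) reads
$$(\widehat C+\lambda)(u_n-u)=\Big(\frac1n\sum_i\varepsilon_ik_{X_i}-\lambda u\Big)-\bar\varepsilon\,\bar k,\qquad b_n-\tfrac12=\bar\varepsilon-\langle u_n-u,\bar k\rangle_{\mathcal H}.$$
By the population version of (1), $\varepsilon_ik_{X_i}$ has mean $\lambda u$ and $\varepsilon_i$ has mean zero. Both are bounded by one in norm. Hence $\Delta=\|u_n-u\|_{\mathcal H}+|b_n-1/2|$ satisfies $\mathbb E\Delta\le5/(\lambda\sqrt n)$.

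For $n\ge\lambda^{-5}$, Markov's inequality gives $\Delta\le\lambda$ with probability at least $1-5\sqrt\lambda$. On this event, $f_n$ takes values in $[0,1]$ and $\|u_n\|_{\mathcal H}\le1$. Also, $h(f_n)(Y-f_n)$ differs pointwise from $h(f)(Y-f)$ by at most $2\lambda$.

By Chebyshev's inequality, the sample mean of $h(f)(Y-f)$ is within $\lambda$ of its expectation with probability at least $1-\lambda^3$. Both claims follow, since $\lambda\le\lambda^{2/d}$. ∎

### A.3 Proof of Theorem 2

Necessity follows by inserting the assumed bound into the series of Theorem 1.

For sufficiency, define the cost of post-processing to accuracy $\tau\in(0,1]$:
$$\Gamma_k(\tau)=\sup_{\|u\|_{\mathcal H}\le1,\ h\in\mathrm{Lip}_1}\ \inf\{\|v\|_{\mathcal H}:\ v\in\mathcal H,\ c\in\mathbb R,\ \|h\circ u-c-v\|_\infty\le\tau\}.$$

**Lemma 4.** $\omega_k(\lambda)\le\tau+\lambda\Gamma_k(\tau)$.

*Proof.* Let $f=b+u$ be a KRR solution with $\|u\|_{\mathcal H}\le1$. Comparison with the constant predictor $1/2$ gives $\mathbb E|Y-f|\le1/2$. If $\|h\circ f-c-v\|_\infty\le\tau$, then (1) gives $\mathbb E[h(f)(Y-f)]\le\tau+\lambda\|v\|_{\mathcal H}$. Since $h(b+\cdot)\in\mathrm{Lip}_1$, the claim follows. ∎

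We use the following conventions.

- Convolving $h\in\mathrm{Lip}_1$ with a smooth probability density supported on $[-1,1]$, rescaled by $\tau$, gives $h_\tau\in\mathrm{Lip}_1$ with $\|h-h_\tau\|_\infty\le\tau$ and $\|h_\tau^{(l)}\|_\infty\le C_l\tau^{1-l}$ for $l\ge1$.
- Since $\Gamma_k$ is monotone, it suffices to treat $\tau=2^{-I}$ with $I\ge0$ an integer.
- An admissible $w$ grows at most polynomially and satisfies $w(t+t')\lesssim w(t)w(t')$.
- The kernels below are bounded. Dividing by a constant at least one normalizes them and preserves the upper bounds on $\Gamma_k$, up to a constant factor.

**Lemma 5.** *Let $\mathcal X\subset[0,1)^m$ be compact, and let $\mathcal Q$ be the family of half-open dyadic subcubes of $[0,1)^m$ that meet $\mathcal X$. Suppose that each member of $\mathcal Q$ has at most $C2^{Di}$ descendants in $\mathcal Q$ that are $i$ generations below it. Let $w$ be admissible with $\sum_jw(j)^{-2}<\infty$. If $D\ne2$, there is a universal kernel on $\mathcal X$ with*
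$$\Gamma_k(\tau)\lesssim\begin{cases}1,&D<2,\\ \tau^{1-D/2}\,w(\log_2(1/\tau)),&D>2.\end{cases}$$

*Proof.* Let $s$ be the smallest integer larger than $D/2$. For $Q\in\mathcal Q$ of side $\ell_Q=2^{-j}$, write $w_Q=w(j)$. Write $Q^i$ for its ancestor $i$ generations up, where $0\le i\le j$.

*Step 1: the kernel.* For a polynomial $p$ of degree less than $s$, let $|p|_Q^2$ be the Lebesgue average of $p^2$ over $Q$. By scaling and equivalence of norms in finite dimension,
$$\sup_Q|p|\asymp|p|_Q,\qquad \ell_Q^l\sup_Q|\nabla^lp|\lesssim|p|_Q. \tag{5}$$
Let $V$ consist of the functions $u=\sum_{Q\in\mathcal Q}\mathbf 1_Qp_Q$ on $\mathcal X$, where $\deg p_Q<s$ and $\sum_Qw_Q^2|p_Q|_Q^2<\infty$. Define $\|u\|_V^2$ as the minimum of this sum over all representations of $u$.

By Cauchy–Schwarz, the generations $j\ge j_0$ of a minimal representation contribute at most
$$C\Big(\sum_{j\ge j_0}w(j)^{-2}\Big)^{1/2}\|u\|_V$$
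at each point. Thus $V$ is an RKHS with bounded kernel. Finitely many generations span a finite-dimensional space, so the unit ball of $V$ is totally bounded in the supremum norm.

Let $\mathcal H=V\cap C(\mathcal X)$, a closed subspace of $V$, and let $k$ be its kernel. The unit ball of $\mathcal H$ is equicontinuous by Arzelà–Ascoli. Since
$$\|k_x-k_{x'}\|_{\mathcal H}=\sup_{\|u\|_{\mathcal H}\le1}|u(x)-u(x')|,$$
the kernel is continuous.

Suppose that $F\in C(\mathcal X)$, and that polynomials $R_Q$ of degree less than $s$ satisfy $R_Q(x)\to F(x)$ as $Q$ shrinks to $x$. Telescoping gives
$$\|F\|_{\mathcal H}^2\le\sum_Qw_Q^2\sup_Q|R_Q-R_{Q^1}|^2, \tag{6}$$
where $R_{Q^1}=0$ for the root. If $F$ is any polynomial, take its Taylor polynomials at the centres of the cubes. The sum is then at most a constant times $\sum_j2^{(D-2s)j}w(j)^2<\infty$. So $\mathcal H$ contains all polynomials, and $k$ is universal.

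*Step 2: the case $D<2$.* Fix $u$ with $\|u\|_{\mathcal H}\le1$ and a minimal representation. Put
$$\delta_Q=\sup_Q|p_Q|,\qquad P_Q=\sum_ip_{Q^i}.$$
Then $\sum_Qw_Q^2\delta_Q^2\lesssim1$, and $P_Q(x)\to u(x)$ as $Q$ shrinks to $x$.

If $D<2$, then $s=1$ and the $P_Q$ are constants. Take $R_Q=h(P_Q)$. Away from the root, $|R_Q-R_{Q^1}|\le\delta_Q$, so (6) gives $\|h\circ u\|_{\mathcal H}\lesssim1$. From now on, assume $D>2$.

*Step 3: local approximation.* Let $\tau=2^{-I}$ and define
$$t_Q=\sum_i2^{-i}\Big(\frac{\delta_{Q^i}}\tau+\Big(\frac{\delta_{Q^i}}\tau\Big)^{1/s}\Big).$$
For $1\le l\le s$ and $y\ge0$, we have $y^{1/l}\le y+y^{1/s}$. Therefore (5) gives
$$\ell_Q^l\sup_Q|\nabla^lP_Q|\lesssim\sum_i2^{-il}\delta_{Q^i}\le\tau\Big(\sum_i2^{-i}(\delta_{Q^i}/\tau)^{1/l}\Big)^l\le\tau t_Q^l .$$
Each term of the chain rule for $\nabla^s(h_\tau\circ P_Q)$ is $h_\tau^{(q)}(P_Q)$ times $q$ derivatives of $P_Q$ whose orders sum to $s$. Hence
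$$\ell_Q^s\sup_Q|\nabla^s(h_\tau\circ P_Q)|\lesssim\tau t_Q^s .$$

If $t_Q\le1$, let $R_Q$ be the Taylor polynomial of degree $s-1$ of $h_\tau\circ P_Q$ at the centre of $Q$. Otherwise, let $R_Q$ be its value at the centre. With $\varphi(t)=\min\{t,t^s\}$, both cases give
$$\sup_Q|h_\tau\circ P_Q-R_Q|\lesssim\tau\varphi(t_Q).$$
Since $\delta_Q\lesssim1/w_Q$, we have $t_Q\to0$ as $\ell_Q\to0$. Thus $R_Q(x)\to h_\tau(u(x))$. Also, $t_{Q^1}\le2t_Q$, and $|h_\tau\circ P_Q-h_\tau\circ P_{Q^1}|\le\delta_Q$ on $Q$. Therefore (6) yields
$$\|h_\tau\circ u\|_{\mathcal H}^2\lesssim1+\tau^2\sum_Qw_Q^2\varphi(t_Q)^2. \tag{7}$$

*Step 4: summation.* Write $t_Q=A_Q+B_Q+C_Q$, where
$$A_Q=\sum_{i\le I}2^{I-i}\delta_{Q^i},\qquad B_Q=\sum_{i>I}2^{I-i}\delta_{Q^i},\qquad C_Q=\sum_i2^{-i}(2^I\delta_{Q^i})^{1/s}.$$
Then $\varphi(t_Q)^2\lesssim A_Q^2+B_Q^{2s}+C_Q^{2s}$. Fix $0<\alpha<\min\{D-2,\,2s-D\}$. Hölder's inequality with geometric weights, together with $\delta_Q^{2s}\lesssim\delta_Q^2$, gives
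$$\begin{aligned}
A_Q^2&\lesssim\sum_{i\le I}2^{(2+\alpha)(I-i)}\delta_{Q^i}^2,\\
B_Q^{2s}&\lesssim\sum_{i>I}2^{-(2s-\alpha)(i-I)}\delta_{Q^i}^2,\\
C_Q^{2s}&\lesssim4^I\sum_i2^{-(2s-\alpha)i}\delta_{Q^i}^2 .
\end{aligned}$$
For each fixed $i$, the bound on descendants and admissibility give
$$\sum_Qw_Q^2\delta_{Q^i}^2\lesssim2^{Di}w(i)^2,$$
where the sum runs over cubes of generation at least $i$. Consequently,
$$\begin{aligned}
\sum_Qw_Q^2\varphi(t_Q)^2\lesssim{}&2^{DI}w(I)^2\Big(\sum_{q\ge0}2^{-(D-2-\alpha)q}+\sum_{q\ge1}2^{-(2s-D-\alpha)q}w(q)^2\Big)\\
&+4^I\sum_{q\ge0}2^{-(2s-D-\alpha)q}w(q)^2 .
\end{aligned}$$
All three series converge, and $4^I\le2^{DI}$. By (7), $\|h_\tau\circ u\|_{\mathcal H}^2\lesssim\tau^{2-D}w(I)^2$. ∎

Dimension two is the borderline case of Lemma 5, and we treat it with a different kernel.

**Lemma 6.** *If $w$ is admissible and $\sum_jw(j)^{-2}<\infty$, there is a universal kernel on $[0,1]^2$ with $\Gamma_k(\tau)\lesssim w(\log_2(1/\tau))$.*

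*Proof.* Let $W(\xi)=w(0)$ for $\|\xi\|\le1$, and $W(\xi)=w(j)$ for $2^{j-1}<\|\xi\|\le2^j$, $j\ge1$. On $\mathbb R^2$, consider the norm
$$\|u\|_W^2=\int(1+\|\xi\|^2)W(\xi)^2|\hat u(\xi)|^2\,d\xi .$$
The reciprocal of the weight is integrable, so this norm defines an RKHS with a bounded continuous kernel. The space contains all Schwartz functions, so the restricted kernel on $[0,1]^2$ is universal. Every function in the restricted RKHS has an extension of equal norm. It therefore suffices to bound $\|F\|_W$, where $F=h_\tau\circ u-h_\tau(0)$, $\|u\|_W\le1$, and $\tau=2^{-I}$.

We have $\|F\|_2\le1$ and $\|\nabla F\|_2\le1$. Write $E_j(v)^2=\int_{\|\xi\|>2^j}|\hat v|^2$, and let $u_j$ be the Fourier projection of $u$ onto $\{\|\xi\|\le2^j\}$. Cauchy–Schwarz and Plancherel give $\|\nabla u_j\|_\infty+\|\nabla^2u_j\|_2\lesssim2^j$. The field $G_j=h_\tau'(u)\nabla u_j$ therefore satisfies
$$\|\nabla F-G_j\|_2\le E_j(\nabla u),\qquad\|\nabla G_j\|_2\lesssim\tau^{-1}\|\nabla u\|_2\|\nabla u_j\|_\infty+\|\nabla^2u_j\|_2\lesssim2^{I+j}.$$
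Since $E_{2j}(G_j)\le4^{-j}\|\nabla G_j\|_2$ and $E_{2j}(\nabla F)\le1$, it follows that
$$E_{2j}(\nabla F)\lesssim E_j(\nabla u)+\min\{1,2^{I-j}\}.$$

Put $\beta_j=w(2j+2)^2-w(2j)^2\ge0$. Telescoping at each frequency gives
$$\int W^2|\widehat{\nabla F}|^2\le w(0)^2+\sum_{j\ge0}\beta_jE_{2j}(\nabla F)^2\lesssim1+\sum_{j\ge0}\beta_jE_j(\nabla u)^2+\sum_{j\ge0}\beta_j\min\{1,4^{I-j}\}.$$
In the first sum on the right, a frequency with $2^q<\|\xi\|\le2^{q+1}$ receives weight at most $w(2q+2)^2\lesssim W(\xi)^2$. So this sum is $O(1)$. The second sum is at most
$$w(2I+2)^2+\sum_{q\ge1}4^{-q}w(2I+2q+2)^2\lesssim w(I)^2 .$$
Together with $\|F\|_2\le1$, this proves $\|F\|_W\lesssim w(I)$. ∎

**Completing the proof.** For $d=2$, use Lemma 6. For $d\ge3$, rescale the cube to $[0,1/2]^d$ and use Lemma 5 with $D=d$. In both cases, Lemma 4 gives
$$\omega_k(\lambda)\lesssim\tau+\lambda\tau^{1-d/2}w(\log_2(1/\tau)).$$
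Take $\tau=(\lambda w(\log_2(1/\lambda)))^{2/d}$. For small $\lambda$ this lies in $[\lambda,1]$, so the second term is at most $\tau$. ∎

### A.4 Proof of Theorem 3

Theorem 1 forces $\theta\le1$. It also forces $\theta<2/d$ for every integer $d$ with $2\le d\le\dim\mathcal X$. This proves necessity.

For sufficiency, let $d=\dim\mathcal X<2/\theta$. The Assouad dimension of a metric space is the infimum of the exponents $D$ for which every ball of radius $R$ is covered by $C_D(R/r)^D$ balls of radius $r$, for all $r\le R$. We use two published results.

- A nonempty separable metrizable space admits a compatible metric $\varrho$ whose Assouad dimension equals its topological dimension [10].
- If $(\mathcal X,\varrho)$ has finite Assouad dimension and $0<\gamma<1$, then $(\mathcal X,\varrho^\gamma)$ has a bi-Lipschitz embedding into some $\mathbb R^m$ [1].

The embedded copy has Assouad dimension $d/\gamma$. Hence, for every $D>d$, the space $\mathcal X$ is homeomorphic to a set satisfying the hypothesis of Lemma 5. Transporting a kernel by a homeomorphism preserves both universality and $\omega_k$. We take $w(t)=1+t$.

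If $d\le1$, choose $D=3/2$. Lemmas 4 and 5 with $\tau=\lambda$ give $\omega_k(\lambda)\lesssim\lambda\le\lambda^\theta$.

If $d\ge2$, choose $D\in(d,2/\theta)$. The last step of Appendix A.3, with $D$ in place of $d$, gives
$$\omega_k(\lambda)\lesssim(\lambda\log(1/\lambda))^{2/D}\lesssim\lambda^\theta.\qquad∎$$

### A.5 Proof of Theorem 4

Suppose that every $k_x$ with $x\in\operatorname{supp}\mu$ lies within distance $\varepsilon$ of a fixed subspace of dimension at most $m$. The variational characterization of the eigenvalues of $J^*J$ then gives
$$\sum_{i>m}\kappa_i\le\varepsilon^2. \tag{8}$$

**Laplace kernel, lower bound.** Up to equivalence of norms, $\mathcal H$ is the restriction to the cube of the Sobolev space $H^s(\mathbb R^d)$ with $s=(d+1)/2$ [12]. For $d=1$, use the linear bound of Theorem 1.

For $d\ge2$, take $g(x)=x$ and $\mu$ uniform. Partition the cube into $m^d$ equal cells. Since $\|k_x-k_{x'}\|_{\mathcal H}^2\le2\|x-x'\|$, (8) gives $\sum_{i>m^d}\kappa_i\lesssim1/m$. Thus $\kappa_{2m^d}\lesssim m^{-d-1}$ and $N(\lambda)\lesssim\lambda^{-2/(d+1)}$. In particular $\lambda N(\lambda)\to0$, and Lemma 3 gives the claim.

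**Laplace kernel, upper bound.** Let $\|u\|_{H^s}\lesssim1$ and $F=h_\tau\circ u-h_\tau(0)$. We show that $\|F\|_{H^s}\lesssim\tau^{1-s}$. Since $s>d/2$, the Sobolev embedding gives $\|\nabla^lu\|_{2s/l}\lesssim1$ for integers $1\le l\le s$. For integer $s$, the bound follows from the chain rule and Hölder's inequality.

For noninteger $s>1$, we use the following inequality from [11]. If $G(0)=0$ and the derivatives below are bounded, then
$$\|G\circ v\|_{H^s}\le C\sum_{l=1}^{\lceil s\rceil}\|G^{(l)}\|_\infty\,\big(\|v\|_{H^s}+\|\nabla v\|_{2s}^s\big).$$
Apply it to $v=u/\tau$ and $G(t)=(h_\tau(\tau t)-h_\tau(0))/\tau$. Since $F=\tau\,G\circ v$, this gives $\|F\|_{H^s}\lesssim\tau^{1-s}$.

Hence $\Gamma_k(\tau)\lesssim\tau^{1-s}$. Lemma 4 with $\tau=\lambda^{1/s}$ completes the proof of part 1.

**Gaussian kernel, lower bound.** The functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. The function $g(x)=\sqrt e\,x_1e^{-\|x\|^2/2}$ maps the edge $\{(t,0,\dots,0):0\le t\le1\}$ bijectively onto $[0,1]$. Choose $\mu$ on this edge so that $g$ is uniform.

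Along the edge, the squared distance from $k_x$ to the span of the basis functions with $\alpha=(j,0,\dots,0)$, $j<m$, is
$$e^{-t^2}\sum_{j\ge m}\frac{t^{2j}}{j!}\le\frac1{m!}.$$
By (8), $\mathcal N(\lambda^2)\lesssim L/\log L$, where $L=\log(1/\lambda)$. Lemma 3, applied to the single function $g$, gives $\omega_k(\lambda)\gtrsim(\log L)/L$.

**Gaussian kernel, upper bound.** Since $\|k_x-k_{x'}\|_{\mathcal H}\le\|x-x'\|$, every $u$ in the unit ball is $1$-Lipschitz. Hence $e^{\|x\|^2/2}h(u(x))$ is bounded and Lipschitz on the cube, uniformly in $u$ and $h$. By Jackson's theorem, it is within $C/m$ of a polynomial $p=\sum_\alpha c_\alpha x^\alpha$ of degree at most $m$ in each variable.

This polynomial is uniformly bounded on the cube. Expanding it in shifted Chebyshev polynomials gives $|c_\alpha|\le C^m$. For $m\ge2$, the function $v=e^{-\|x\|^2/2}p$ therefore satisfies
$$\|h\circ u-v\|_\infty\le C/m,\qquad\|v\|_{\mathcal H}^2=\sum_\alpha\alpha!\,c_\alpha^2\le e^{Cm\log m}.$$
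Lemma 4 gives $\omega_k(\lambda)\lesssim1/m+\lambda e^{Cm\log m}$. Take $m=\lfloor cL/\log L\rfloor$ with $c$ small enough that the second term is at most $\sqrt\lambda$. ∎

### A.6 Proof of Corollary 2

By convexity, $z=b+u$ minimizes the KLR objective if and only if (1) holds with $f=\sigma(z)$ and with $2\lambda$ in place of $\lambda$.

For the upper bounds, use $|Y-\sigma(z)|\le1$ in the proof of Lemma 4. The dual smooth CE, and hence the smooth CE, is at most $\tau+2\lambda\Gamma_k(\tau)$.

Every lower bound above comes from a pair $(\nu,u)$ as in Lemma 1 and a test function $h$. Take this pair for the parameter $2\lambda$, keep the same marginal $P$, and set
$$\Pr(Y=1\mid X)=\sigma(u)+d\nu/dP\in[0,1].$$
Then $z=u$ is a KLR minimizer for $\lambda$, and its residual measure is $\nu$.

The values of $\sigma(u)$ lie in $[7/16,9/16]$, where $\sigma^{-1}$ is $5$-Lipschitz. So $t\mapsto h(1/2+\sigma^{-1}(t))/5$ extends from this interval to a member of $\mathrm{Lip}_1$. It follows that
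$$\mathrm{smCE}(\sigma(u),\mathcal D)\ge\frac15\int h(1/2+u)\,d\nu,$$
and the dual smooth CE is at least as large. The factors $2$ and $5$ affect none of the statements. ∎
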